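# Envy, Regret, and Anonymous Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertiser's envy can be read off one run of an auction, whereas her regret for bidding truthfully refers to runs that never took place. Colini-Baldeschi, Leonardi, Schrijvers and Sodomka showed that IC-Envy ≥ IC-Regret for GSP and related position auctions, with equality for distinct bids. They asked for anonymous monotone prices that keep the inequality when different ad types have different discount curves.

We prove IC-Envy ≥ IC-Regret for a class of pricing rules on any common domain of unit-demand valuations, with the welfare-maximizing allocation and arbitrary misreports within the domain. The class contains the pointwise largest individually rational *second-price* rule, meaning one in which the price of a slot does not depend on its winner's report. In the Ad Types environment it also contains a polynomial-time extension of GSP with anonymous monotone prices, which answers the question.

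For strictly decreasing curves, envy exceeds regret under these two rules by at most a term that vanishes as the curves approach a common strictly decreasing curve. Exact equality cannot be kept: on two arbitrarily close curves, it forces every individually rational second-price rule that charges at least VCG to be far from GSP.

Finally, suppose bidders do not overbid and do at least as well as by bidding truthfully. Then under either rule the optimal welfare is at most twice the realized welfare plus the total IC-Envy. Both coefficients are optimal when types can be misreported.

## 1 Introduction

Online publishers sell several ad slots at once, often through auctions that are not incentive compatible (IC). The standard example is the generalized second price (GSP) auction [10, 15]. The distance of an auction from being IC is measured by *IC-Regret* [12], the most that a truthful advertiser could gain by changing her report. Evaluating this quantity directly means rerunning the auction on many alternative reports.

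Colini-Baldeschi et al. [6] proposed a certificate that needs only one run. The *IC-Envy* of a truthful advertiser is the most she could gain by taking another slot at the price its occupant pays. For a class of position auctions that includes VCG and GSP, they showed that

$$\text{IC-Envy}\ \ge\ \text{IC-Regret},$$

with equality when bids are distinct.

Position auctions assume that all ads lose value at the same rate down the page. In the Ad Types environment [7], each type of ad has its own discount curve, and slots are allocated by a maximum-weight matching. VCG has zero envy and zero regret there. What should replace GSP? The usual answer is *threshold pricing*, which charges a winner according to the lowest bid that keeps her slot [4, 16]. It loses the certificate.

**Example 1.1** (IC-Envy < IC-Regret under threshold prices). Three truthful bidders value three slots at $(12,9,0)$, $(6,4,2)$ and $(3,2,1)$. They receive the slots in this order, at threshold prices $8,2,0$. Bidder 1 has utility $4$, and her envy is $(9-2)-4=3$. If she divides her bid by six, she receives slot 2 at threshold price $1$. Her regret is therefore at least $(9-1)-4=4$.

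The difficulty is that slot 2 is cheaper for bidder 1 than for its occupant. We remove it by charging the occupant the least value with which an ad *of any type* could take her place. A matching argument shows that no bidder can then obtain the slot for less. A small modification makes the prices non-increasing down the page.

### 1.1 Related Work

The closest work is [6], whose arXiv numbering we use. Its Lemma 3.1 and Theorem 3.2 treat position auctions with linear payments. Its Theorem 4.7 states the inequality for an "extended GSP" rule in the Ad Types environment, with prices that are not anonymous. Section 4.1 and the conclusion of [6] ask for anonymous monotone prices. VCG meets that request trivially, so we understand it as asking for an extension of GSP. We know of no earlier solution. Example 4.1 below shows that the inequality fails for extended GSP as we read its definition. Our proofs use no result of [6].

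Cavallo and Wilkens [5] extend GSP by selling slots one at a time, which need not maximize reported welfare. Cavallo, Sviridenko and Wilkens [4] keep the optimal matching and compute all bidders' allocation curves, from which threshold and VCG prices follow. Elzayn et al. [11] study the equilibria of these formats. Envy and incentives are also related in large markets [1, 9], where one report has little effect on the outcome. Our bounds hold in every finite market.

Our main tool, Lemma 3.1, is a form of the classical link between marginal contributions and extreme competitive prices in the assignment game, due to Shapley and Shubik [14] and Leonard [13]. We prove the form we need. The contribution lies in the pricing rules built on it and in their analysis. Our welfare proof follows the familiar pattern of covering prices by winning bids [2, 3, 8].

### 1.2 Our Contributions

All results concern the allocation that maximizes reported welfare.

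1. In Section 3 we prove IC-Envy ≥ IC-Regret for a class of rules on any common unit-demand domain. Ties and multi-dimensional misreports are allowed. One member, *Anonymous GSP*, is the pointwise largest individually rational second-price rule.
2. In Sections 4.1 and 4.2 we answer the question of [6]. For arbitrary non-increasing discount curves, *Ordered GSP* has anonymous monotone prices, is individually rational, and satisfies the inequality. With a single strictly decreasing curve it is GSP.
3. In Section 4.3 we prove an approximate reverse inequality for strictly decreasing curves. With one curve it gives equality for GSP, even with tied bids. With two close curves, we show that an individually rational second-price rule charging at least VCG cannot have exact equality and stay close to GSP.
4. In Section 5 we improve the bound $SW^{OPT}\le 4SW+2\sum_i\text{IC-Envy}_i$ of [6] to $SW^{OPT}\le 2SW+\sum_i\text{IC-Envy}_i$. This holds for every individually rational second-price rule, provided bidders do not overbid and do no worse than by bidding truthfully. Both coefficients are optimal when types can be misreported.

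## 2 Preliminaries

There are $n$ bidders and $n$ slots. The first $m<n$ slots are real. The others are *null* and stand for not being shown. A *domain* is a set $C\subseteq\mathbb R^n_{\ge0}$ that contains $0$ and whose vectors vanish on null slots. Bidder $i$ has a valuation $v_i\in C$ and submits a report $b_i\in C$.

Any instance takes this form after adding null slots and dummy bidders of value zero. An unsold real slot then counts among the slots that can be envied. With non-increasing valuations, surplus real slots can instead be deleted first, as in [6].

In the *Ad Types environment* there is a finite set $\Theta$ of types with curves $\alpha_{\theta,1}\ge\dots\ge\alpha_{\theta,n}=0$, and

$$C=\{z\alpha_\theta: z\ge0,\ \theta\in\Theta\}.$$

We call $z$ the *bid*. The curves are *strict* if $\alpha_{\theta,1}>\dots>\alpha_{\theta,m}>0$ for every $\theta$. A position auction has a single type.

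The mechanism selects a maximum-weight perfect matching for the weights $b_{i,j}$, breaking ties arbitrarily. We say that $i$ *wins* $j$ at $b$ if some optimal matching contains $(i,j)$.

A *pricing rule* posts one price $p_j(b)\ge0$ per slot, which its occupant pays. Prices are thus anonymous and, as in GSP and VCG, do not depend on tie-breaking. A rule is

- *individually rational* if $p_j(b)\le b_{i,j}$ whenever $i$ wins $j$ at $b$;
- *second-price* if $p_j(w,b_{-i})=p_j(b)$ whenever $w\in C$ and $i$ wins $j$ at both $b$ and $(w,b_{-i})$;
- *monotone* if $p_1(b)\ge\dots\ge p_n(b)$ for all $b$.

If bidder $i$ receives slot $X_i$, her utility is $u_i(b)=v_{i,X_i}-p_{X_i}(b)$. The social welfare is $SW(b)=\sum_i v_{i,X_i}$, and its maximum over all matchings is $SW^{OPT}$. The social welfare loss is $SWL(b)=SW^{OPT}-SW(b)$.

**IC-Regret.** We allow every misreport in the domain:

$$\text{IC-Regret}_i(v_i,b_{-i})=\sup_{w\in C}u_i(w,b_{-i})-u_i(v_i,b_{-i}).$$

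In [6] a bidder may change her bid but not her type. We write $\text{IC-Regret}^{\rm bid}_i$ for that quantity, which is at most $\text{IC-Regret}_i$.

**IC-Envy.** Envy is evaluated at the prices of the run in which $i$ is truthful:

$$\text{IC-Envy}_i(v_i,b_{-i})=\max_j\{v_{i,j}-p_j(v_i,b_{-i})\}-u_i(v_i,b_{-i}).$$

Under an individually rational rule truthful utility is non-negative, so null slots create no envy.

## 3 Unit-Demand Environments

In this section the domain $C$ is arbitrary. Let $W_{-i}(j)$ be the maximum weight of a perfect matching between the bidders other than $i$ and the slots other than $j$. Put

$$\Delta^i_{j,l}=W_{-i}(l)-W_{-i}(j).$$

This is what the others lose when $i$ takes slot $j$ instead of slot $l$. It depends only on $b_{-i}$. By definition,

$$i\text{ wins }j\text{ at }(w,b_{-i})\iff w_j-w_l\ge\Delta^i_{j,l}\ \text{ for all }l. \tag{1}$$

The *displacement vector* $D_j(b)\in\mathbb R^n$ of slot $j$ has coordinates $D_{j,l}(b)=\min_i\Delta^i_{j,l}$.

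**Definition 3.1** (Displacement rules). A pricing rule is a *displacement rule* if $p_j(b)=f_j(D_j(b))$ for coordinatewise non-decreasing functions $f_j:\mathbb R^n\to[0,\infty]$.

The key fact is that a winner of slot $j$ attains all the minima in $D_j(b)$ at once.

**Lemma 3.1.** *If $k$ wins $j$ at $b$, then for every bidder $i$ and slot $l$,*

$$D_{j,l}(b)=\Delta^k_{j,l}\ \le\ \Delta^i_{j,l}\ \le\ b_{k,j}-b_{k,l}.$$

*Proof.* Let $M$ be an optimal matching containing $(k,j)$, and let $W$ be its weight. Let $M'$ attain $W_{-i}(l)$. Form a multigraph from $M\setminus\{(k,j)\}$, the matching $M'$, the edge $(k,l)$, and a marked edge $(i,j)$ of weight zero.

This multigraph is bipartite and 2-regular, also when $i=k$ or $j=l$. It therefore splits into two perfect matchings. The one with the marked edge weighs at most $W_{-i}(j)$, and the other at most $W$. Hence

$$W-b_{k,j}+W_{-i}(l)+b_{k,l}\le W_{-i}(j)+W,$$

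which is the right-hand inequality.

Now put $q_s=-W_{-i}(s)$, so that $\Delta^i_{s,t}=q_s-q_t$. For each edge $(h,s)\in M$ put $r_h=b_{h,s}-q_s$. The inequality just proved, applied to $(h,s)$, gives $b_{h,t}\le r_h+q_t$ for all $t$. Therefore

$$W_{-k}(l)\le\sum_{h\ne k}r_h+\sum_{t\ne l}q_t,\qquad W_{-k}(j)\ge\sum_{h\ne k}r_h+\sum_{t\ne j}q_t,$$

where the second bound is the weight of $M\setminus\{(k,j)\}$. Subtracting gives $\Delta^k_{j,l}\le q_j-q_l=\Delta^i_{j,l}$. As $i$ is arbitrary, $D_{j,l}(b)=\Delta^k_{j,l}$. ∎

**Theorem 3.2.** *On every domain, every displacement rule is second-price and satisfies, for all $i$, $v_i$ and $b_{-i}$,*

$$\text{IC-Envy}_i(v_i,b_{-i})\ \ge\ \text{IC-Regret}_i(v_i,b_{-i}).$$

*Proof.* Suppose $i$ wins $j$ with report $w$. By Lemma 3.1, $p_j(w,b_{-i})=f_j(\Delta^i_j)$, where $\Delta^i_j=(\Delta^i_{j,l})_l$. This does not depend on $w$, so the rule is second-price.

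Since $\Delta^i_j\ge D_j(v_i,b_{-i})$ and $f_j$ is non-decreasing, we have $p_j(w,b_{-i})\ge p_j(v_i,b_{-i})$. Any report with which $i$ receives slot $j$ thus gives her utility at most $v_{i,j}-p_j(v_i,b_{-i})$. Maximizing over $j$ proves the inequality. ∎

Slot $n$ is null, so $W_{-k}(n)=\max_lW_{-k}(l)$ is the optimal welfare without $k$. The VCG price of slot $j$ is therefore $D_{j,n}(b)\ge0$, and VCG is a displacement rule. The other coordinates allow higher prices.

**Definition 3.2** (Anonymous GSP). The price of slot $j$ is

$$p^*_j(b)=\inf\{w_j:\ w\in C,\ \ w_j-w_l\ge D_{j,l}(b)\text{ for all }l\}. \tag{2}$$

By (1) and Lemma 3.1, the feasible $w$ are exactly the reports with which a winner of $j$ would still win $j$.

**Theorem 3.3.** *On every domain, Anonymous GSP is individually rational and second-price, charges at least VCG, and satisfies IC-Envy ≥ IC-Regret. Every individually rational second-price rule $p$ satisfies $p\le p^*$ at every slot and profile.*

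*Proof.* Raising $D_j$ shrinks the feasible set in (2). So $p^*$ is a displacement rule, and Theorem 3.2 applies. A winner's own report is feasible, which gives individual rationality. The constraint $l=n$ gives $p^*_j\ge D_{j,n}$.

Let $p$ be individually rational and second-price, let $k$ win $j$ at $b$, and let $w$ be feasible in (2). Then $k$ wins $j$ at $(w,b_{-k})$, so $p_j(b)=p_j(w,b_{-k})\le w_j$. Take the infimum over $w$. ∎

Consider a position auction with a strict curve and sorted bids $z_1\ge\dots\ge z_n$. The winner of a real slot $j$ keeps it down to the bid $z_{j+1}$, so $p^*_j=\alpha_jz_{j+1}$ is the GSP price. Our class thus contains VCG, GSP and their convex combinations. We do not claim that it contains every linear rule of [6].

**Computation.** Let $\pi(t)$ be the occupant of slot $t$. Give the arc $s\to t$ the weight $b_{\pi(t),s}-b_{\pi(t),t}$. Optimality of the matching means that no cycle has positive weight. A matching that omits bidder $\pi(j)$ and slot $l$ arises from the current one by moving bidders along one path from $j$ to $l$ and along disjoint cycles. Hence $D_{j,l}$ is the maximum weight of a path from $j$ to $l$. The matching and all displacement vectors can be computed in $O(n^3)$ operations, without rerunning the auction.

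## 4 The Ad Types Environment

Here (2) is a one-variable linear program for each type, so Anonymous GSP takes $O(n^3+n^2|\Theta|)$ operations. We first compare it with the extended GSP of [6, Definition 4.1].

We follow the verbal description of that rule. Among the edges into slots $j,j+1,\dots$ that are tight at VCG prices and belong to occupants of those slots, take the largest weight smaller than the winner's reported value for $j$. The winner pays the maximum of this weight and the VCG price.

**Example 4.1.** In Example 1.1 the VCG prices are $(3,1,0)$. The tight edges have weights $12,6$ at slot 1, weights $4,2$ at slot 2, and weight $1$ at slot 3. Extended GSP charges $(6,2,0)$, so bidder 1 has envy $1$.

If she reports $(2,3/2,0)$, she receives slot 2 and the VCG prices become $(2,1,0)$. The relevant tight edges have weights $2$, $3/2$ and $1$, so she pays $1$. Her regret is at least $2$, contrary to [6, Theorem 4.7] under this reading.

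Anonymous GSP, for the two types that occur, charges $(6,1,0)$. Her envy and her regret then both equal $2$.

### 4.1 The Ordered GSP Pricing Scheme

Anonymous GSP need not be monotone, as Example 4.2 will show. We therefore cap the markup on each slot in terms of the markup on the slot above it.

**Definition 4.1** (Ordered GSP). For $j<l$ let $\Theta_{j,l}=\{\theta:\alpha_{\theta,j}>\alpha_{\theta,l}\}$. Set $\kappa_{j,l}=1$ if this set is empty, and otherwise

$$\kappa_{j,l}=\min_{\theta\in\Theta_{j,l}}\frac{\min\{\alpha_{\theta,j},\ \kappa_{j-1,l}(\alpha_{\theta,j-1}-\alpha_{\theta,l})\}}{\alpha_{\theta,j}-\alpha_{\theta,l}}. \tag{3}$$

For $j=1$ the numerator is just $\alpha_{\theta,1}$. The prices are $\hat p_n(b)=0$ and, for $j<n$,

$$\hat p_j(b)=\max\Big\{0,\ \max_{l>j}\kappa_{j,l}D_{j,l}(b)\Big\}.$$

The coefficients depend only on the list of curves. They do not depend on the bids or on which bidder has which type.

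**Example 4.2.** Take the reports $(10,9,8)$, $(7,6,4)$, $(4,0,0)$ from [6, Example 4.1], each forming its own type. VCG charges $(2,1,0)$ and Anonymous GSP charges $(2,3,0)$. Here $\kappa_{2,3}=3/2$ and $D_{2,3}=1$, and Ordered GSP charges $(2,3/2,0)$.

### 4.2 IC-Envy ≥ IC-Regret for Ordered GSP

We start by placing the new prices between the two rules of Section 3.

**Claim 4.1.** *For all $b$ and $j$, we have $D_{j,n}(b)\le\hat p_j(b)\le p^*_j(b)$.*

*Proof.* Induction on $j$ in (3) gives $\kappa_{j,l}\ge1$, and hence the first inequality. For the second, let $w=z\alpha_\theta$ be feasible in (2), and let $l>j$ have $D_{j,l}>0$. Then $z(\alpha_{\theta,j}-\alpha_{\theta,l})\ge D_{j,l}$, so $\theta\in\Theta_{j,l}$ and

$$w_j\ge\frac{\alpha_{\theta,j}}{\alpha_{\theta,j}-\alpha_{\theta,l}}D_{j,l}\ge\kappa_{j,l}D_{j,l}.$$

As $w_j\ge0$ too, we get $w_j\ge\hat p_j(b)$. ∎

**Claim 4.2.** *Ordered GSP is monotone.*

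*Proof.* Let $j\ge2$. We may assume $\hat p_j=\kappa_{j,l}D_{j,l}>0$ for some $l>j$. Let $i$ occupy slot $j-1$, and let the occupant of slot $j$ report $z\alpha_\theta$. Lemma 3.1 gives

$$\Delta^i_{j,l}\ge D_{j,l},\qquad \Delta^i_{j-1,j}=-\Delta^i_{j,j-1}\ge z(\alpha_{\theta,j-1}-\alpha_{\theta,j}),\qquad z(\alpha_{\theta,j}-\alpha_{\theta,l})\ge D_{j,l}.$$

In particular $\theta\in\Theta_{j,l}$. Since $i$ wins $j-1$,

$$D_{j-1,l}=\Delta^i_{j-1,j}+\Delta^i_{j,l}\ \ge\ \frac{\alpha_{\theta,j-1}-\alpha_{\theta,l}}{\alpha_{\theta,j}-\alpha_{\theta,l}}\,D_{j,l}.$$

Multiplying by $\kappa_{j-1,l}$ and using (3) gives $\hat p_{j-1}\ge\kappa_{j-1,l}D_{j-1,l}\ge\kappa_{j,l}D_{j,l}=\hat p_j$. ∎

Next we bound how much these prices give up. For $x\in C$ and $s\le m$ write $d_s(x)=x_s-x_{s+1}$. For strict curves define

$$\rho=\max_{\theta,\theta'}\ \max_{s,t\le m}\frac{d_s(\alpha_\theta)/d_s(\alpha_{\theta'})}{d_t(\alpha_\theta)/d_t(\alpha_{\theta'})},\qquad \gamma=\max_{\theta,\ j\le m}\left(\frac{\alpha_{\theta,j}}{d_j(\alpha_\theta)}\right)^{1-1/\rho}.$$

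Both equal $1$ for a single type. Both tend to $1$ as the curves approach a common strict curve.

By (1), if the occupant of a real slot $j$ has type $\theta$, her threshold price is

$$\tau_j=\max_{l>j}\frac{\alpha_{\theta,j}}{\alpha_{\theta,j}-\alpha_{\theta,l}}D_{j,l}. \tag{4}$$

No individually rational payment that is independent of her bid can exceed $\tau_j$, even if it depends on her type. The following claim is proved in Appendix A.

**Claim 4.3.** *For strict curves and $j\le m$, we have $\tau_j/\gamma\le\hat p_j\le p^*_j\le\tau_j$.*

Together these claims answer the question of [6].

**Theorem 4.4.** *For any finite set of non-increasing discount curves, Ordered GSP has anonymous monotone prices, is individually rational and second-price, charges at least VCG, and satisfies*

$$\text{IC-Envy}_i\ \ge\ \text{IC-Regret}_i\ \ge\ \text{IC-Regret}^{\rm bid}_i$$

*for every bidder and profile. It takes $O(n^3+n^2|\Theta|)$ operations. For strict curves it charges at least a $1/\gamma$ fraction of every threshold price, and for a single strict curve it is GSP.*

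*Proof.* The coefficients are positive constants, so Ordered GSP is a displacement rule and Theorem 3.2 applies. Recursion (3) takes $O(n^2|\Theta|)$ operations. The remaining assertions follow from Claims 4.1–4.3 and Theorem 3.3. ∎

### 4.3 How Close Is IC-Envy to IC-Regret?

Both theorems of this subsection are proved in Appendix A. The first says that the certificate loses accuracy gradually as the curves move apart.

**Theorem 4.5.** *Let the curves be strict, and evaluate prices at $(v_i,b_{-i})$. Under Anonymous GSP,*

$$0\le\text{IC-Envy}_i-\text{IC-Regret}^{\rm bid}_i\le(\rho^2-1)\max_jp^*_j.$$

*Under Ordered GSP the same holds with upper bound $(\gamma\rho^2-1)\hat p_1$.*

With one type, this recovers the equality of [6, Theorem 3.2] for GSP on a strict curve, without assuming distinct bids. One might hope that another extension of GSP keeps equality for several types. The next theorem is an obstacle.

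**Theorem 4.6.** *Let $0<\varepsilon<1$. Consider four bidders and the two curves $(3,2,1,0)$ and $(3,2-\varepsilon,1,0)$. Bidder 3 has the second type and the others have the first. Let $p$ be an individually rational second-price rule that charges at least VCG. Suppose that $\text{IC-Envy}_1\le\text{IC-Regret}_1$ whenever bids are distinct and the optimal matching is unique.*

*Then for all $0<c<1$ and $1<s<1+\varepsilon c$, the price of slot 2 at the bids $(s,\,1,\,1+\varepsilon c/2,\,c)$ is exactly its VCG price $1+c$.*

At these bids, GSP on the single curve $(3,2,1,0)$ charges $2$ for slot 2. Letting $c$ and $\varepsilon$ tend to zero, we see that exact equality makes the price drop by almost half under an arbitrarily small change of one curve. Among such rules, an error term as in Theorem 4.5 is therefore unavoidable for any continuous extension of GSP.

## 5 Bounding Social Welfare Loss by IC-Envy

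As in [6], we assume that no bidder does worse than she would by reporting truthfully. We also assume that no bidder overbids on the slot she receives:

$$u_i(b)\ge u_i(v_i,b_{-i})\quad\text{and}\quad b_{i,X_i}\le v_{i,X_i}\qquad\text{for all }i. \tag{5}$$

The second condition is not stated in [6], but some such condition is needed. In a single-item second-price auction with values $(1,0)$ and bids $(0,2)$, the first condition holds and all IC-Envy is zero, yet all welfare is lost.

Write $E=\sum_i\text{IC-Envy}_i(v_i,b_{-i})$. The proofs for this section are in Appendix B.

**Theorem 5.1.** *On every domain, every individually rational second-price rule satisfies, under (5),*

$$SW^{OPT}\le 2\,SW(b)+E.$$

*In particular, if $SW^{OPT}\ge r\,SW(b)$ with $r>2$, then $E\ge\frac{r-2}{r-1}SWL(b)$.*

The welfare theorem of [6] takes $r=8$ and has the constant $1/4$. We obtain $6/7$ there, and a positive constant for every $r>2$.

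**Claim 5.2.** *Suppose that non-negative constants $a,a'$ satisfy $SW^{OPT}\le a\,SW(b)+a'E$ under (5) in all Ad Types instances, for Anonymous GSP or for Ordered GSP. Then $a\ge2$ and $a'\ge1$.*

The bound on $a'$ already holds for GSP in position auctions. Our example for $a$ uses misreported types.

## 6 Conclusions

Envy bounds regret whenever the price of a slot is a non-decreasing function of its displacement vector. This covers the largest individually rational second-price rule on any common unit-demand domain. It also yields anonymous monotone prices that extend GSP to different ad types.

Two questions remain. We do not know the highest monotone prices with this guarantee, although for strict curves Ordered GSP is within a factor $\gamma$ of every individually rational second-price rule. We also do not know whether the coefficient $2$ in Theorem 5.1 can be lowered when types cannot be misreported.

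## A Proofs for Section 4

### A.1 Proof of Claim 4.3

Restricting (2) to the occupant's type gives $p^*_j\le\tau_j$, and Claim 4.1 gives $\hat p_j\le p^*_j$. It remains to prove the lower bound.

For $S\subseteq\{1,\dots,m\}$ write $d_S=\sum_{s\in S}d_s$. For two types $\theta,\theta'$, the ratios $d_s(\alpha_{\theta'})/d_s(\alpha_\theta)$ lie within a factor $\rho$ of one another. So for disjoint $S,T$ with $T\neq\emptyset$,

$$\frac{d_{S\cup T}(\alpha_{\theta'})}{d_T(\alpha_{\theta'})}\ \ge\ 1+\frac1\rho\,\frac{d_S(\alpha_\theta)}{d_T(\alpha_\theta)}\ \ge\ \left(\frac{d_{S\cup T}(\alpha_\theta)}{d_T(\alpha_\theta)}\right)^{1/\rho}, \tag{6}$$

where the last step is Bernoulli's inequality. We show by induction on $j\le m$ that, for all $\theta$ and $l>j$,

$$\kappa_{j,l}\ge\left(\frac{\alpha_{\theta,j}}{\alpha_{\theta,j}-\alpha_{\theta,l}}\right)^{1/\rho}. \tag{7}$$

Take $T=\{j,\dots,\min(l-1,m)\}$, and consider the two terms that a type $\theta'$ contributes to (3). The first term satisfies the bound (7), by (6) with $S=\{s:l\le s\le m\}$. For $j\ge2$, apply the induction hypothesis and (6) with $S=\{j-1\}$. They show that the second term is at least

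$$\left(\frac{\alpha_{\theta,j-1}}{\alpha_{\theta,j-1}-\alpha_{\theta,l}}\cdot\frac{\alpha_{\theta,j-1}-\alpha_{\theta,l}}{\alpha_{\theta,j}-\alpha_{\theta,l}}\right)^{1/\rho}\ \ge\ \left(\frac{\alpha_{\theta,j}}{\alpha_{\theta,j}-\alpha_{\theta,l}}\right)^{1/\rho}.$$

This proves (7).

Now let $\theta$ be the occupant's type and let $l$ attain (4), so that $D_{j,l}\ge0$. Put $A=\alpha_{\theta,j}/(\alpha_{\theta,j}-\alpha_{\theta,l})$, which is at most $\alpha_{\theta,j}/d_j(\alpha_\theta)$. Then

$$\hat p_j\ge A^{1/\rho}D_{j,l}=\tau_j/A^{1-1/\rho}\ge\tau_j/\gamma. \qquad ∎$$

### A.2 Proof of Theorem 4.5

The lower bounds follow from Theorem 3.2. Write $b=(v_i,b_{-i})$. We show that under any individually rational rule, for every slot $j$,

$$\sup_{\lambda\ge0}u_i(\lambda v_i,b_{-i})\ \ge\ v_{i,j}-\rho^2p^*_j(b). \tag{8}$$

Both upper bounds follow by applying (8) to the slot that attains the envy. For Ordered GSP we also use $p^*_j\le\gamma\hat p_j$, which is Claim 4.3 for real slots and is trivial for null slots.

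We need one consequence of the definition of $\rho$. Let $x,x'\in C$, let $a\ge0$, and let $S\subseteq\{1,\dots,m\}$ be non-empty. Then

$$d_S(x)\le a\,d_S(x')\quad\Longrightarrow\quad d_s(x)\le\rho a\,d_s(x')\ \text{ for all }s\le m. \tag{9}$$

Indeed, some $t\in S$ has $d_t(x)\le a\,d_t(x')$. If $x'=0$, this forces $x=0$. Otherwise $d_s(x)/d_s(x')\le\rho\,d_t(x)/d_t(x')\le\rho a$.

The left side of (8) is non-negative, so assume $v_{i,j}>\rho^2p^*_j(b)$. In particular $j\le m$. Let $w$ attain the infimum in (2). It exists because the feasible bids of each type form a closed interval. Choose $\lambda\in(0,1)$ with $\lambda v_{i,j}>\rho^2w_j$.

Let $L$ be the set of the $n-j$ bidders who occupy the slots after $j$ at $b$, and let $k$ occupy $j$. If $h\in L$ occupies slot $l$, Lemma 3.1 gives $b_{h,l}-b_{h,j}\ge\Delta^k_{l,j}=-D_{j,l}$. Hence

$$b_{h,j}-b_{h,l}\le D_{j,l}\le w_j-w_l.$$

By (9), $d_s(b_h)\le\rho\,d_s(w)$ for all $s\le m$. Summing over $s\ge j$ gives $b_{h,j}\le\rho w_j<v_{i,j}$, so $i\notin L$.

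Apply (9) again, to $w$ and $\lambda v_i$, with $S=\{j,\dots,m\}$ and $a=w_j/(\lambda v_{i,j})<\rho^{-2}$. We obtain

$$d_s(b_h)\le\rho^2a\,d_s(\lambda v_i)<d_s(\lambda v_i)\qquad\text{for all }h\in L,\ s\le m.$$

Suppose $i$ reports $\lambda v_i$ and receives a slot after $j$. Since $|L|=n-j$ and $i\notin L$, some $h\in L$ receives one of the first $j$ slots. Exchanging $h$ and $i$ strictly increases the weight of the matching, a contradiction.

So $i$ receives a slot $s\le j$ and pays at most $\lambda v_{i,s}$. Her utility is at least $(1-\lambda)v_{i,s}\ge(1-\lambda)v_{i,j}$. Letting $\lambda v_{i,j}$ decrease to $\rho^2w_j$ proves (8). ∎

### A.3 Proof of Theorem 4.6

Individual rationality forces a small markup over VCG when all four bids are close. We show that the markup stays small as the top three bids move upward.

Fix $c$ and put $g=\varepsilon c$. For a pair $(x,y)$ with $y>c$ and $0<x-y\le g$, let bidders $2,3,4$ bid $y$, $t=(x+y)/2$ and $c$. Then $c<y<t$ and $(1-\varepsilon)t<y$.

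Bidder 2 precedes bidder 4 in every optimal matching. Comparing the three possible positions of bidder 3 gives

$$W_{-1}(1)=2y+t,\quad W_{-1}(2)=3t+y,\quad W_{-1}(3)=3t+2y,\quad W_{-1}(4)=3t+2y+c.$$

The first optimum is unique and puts bidder 2 in slot 2. The second is unique and puts bidder 3 in slot 1. By (1), bidder 1 with bid $s$ wins slot 1 exactly when $s\ge x$, and wins slot 2 exactly when $y\le s\le x$. Her VCG prices for the four slots are $x+y+c$, $y+c$, $c$ and $0$.

The rule is second-price and charges at least VCG. Her prices for slots 1 and 2 can therefore be written as

$$x+y+c+\mu_1(x,y)\qquad\text{and}\qquad y+c+\mu_2(x,y),$$

with markups $\mu_1,\mu_2\ge0$. If her true value is $s\ge c$, no report gives her more than

$$\max\{\,3s-x-y-c-\mu_1(x,y),\ \ 2s-y-c-\mu_2(x,y),\ \ s-c\,\}. \tag{10}$$

Suppose she is truthful, bids are distinct, and the optimal matching is unique. By hypothesis, (10) then also bounds her utility for any slot at its posted price.

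Let $0<\eta<\delta<g/4$ and $y>c$. We claim that

$$\mu_2(y+g,\,y)\le\eta\quad\Longrightarrow\quad\mu_2(y+\delta+g,\ y+\delta)\le\eta. \tag{11}$$

Put $t=y+g/2$, $x_1=y+g-\delta$ and $y_1=y+\delta$.

*First, raise the bid of bidder 2.* Let $s=y+g$. At the bids $(s,y,t,c)$, bidder 1 wins both slot 1 and slot 2. So bidder 2 also wins slot 2, and its price is at most $y+c+\eta$.

Now move to $(s,y_1,t,c)$, which corresponds to the pair $(x_1,y_1)$. Since $s>x_1$, bidder 2 still wins slot 2, so its price is unchanged. The bids are distinct and the optimum is unique. With $V=2s-y-c$, slot 2 at its posted price gives bidder 1 at least $V-\eta$. The three terms of (10) are at most

$$V-\mu_1(x_1,y_1),\qquad V-\delta,\qquad V-g.$$

Since $\eta<\delta<g$, we get $\mu_1(x_1,y_1)\le\eta$.

*Second, raise the bid of bidder 3.* Let $s=x_1$. At $(s,y_1,t,c)$, bidder 1 again wins both slot 1 and slot 2. So bidder 3 also wins slot 1, and its price is at most $s+y_1+c+\eta$.

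Now move to $(s,y_1,t+\delta,c)$, which corresponds to the pair $(y_1+g,y_1)$. Since $y_1<s<y_1+g$, bidder 3 still wins slot 1, so its price is unchanged. The optimum is unique, and $s>t+\delta>y_1>c$. With $V'=2s-y_1-c$, slot 1 at its posted price gives bidder 1 at least $V'-\eta$. The three terms of (10) are at most

$$V'-2\delta,\qquad V'-\mu_2(y_1+g,y_1),\qquad V'-(g-2\delta).$$

Both $2\delta$ and $g-2\delta$ exceed $\eta$, which proves (11).

Bidder 1 wins slot 2 with the bid $y$, so individual rationality gives $\mu_2(y+g,y)\le y-c$. The premise of (11) therefore holds at $y=c+\eta$.

Fix an integer $K>4(1-c)/g$. For all small $\eta>0$, the number $\delta=(1-c-\eta)/K$ lies in $(\eta,g/4)$. Applying (11) $K$ times gives $\mu_2(1+g,1)\le\eta$. Hence $\mu_2(1+g,1)=0$, as claimed. ∎

## B Proofs for Section 5

### B.1 Proof of Theorem 5.1

Fix a bidder $i$ and a slot $j$, and let $k=\pi(j)$ occupy $j$ at $b$. The numbers $\Delta^i_{j,l}$ are the same at $b$ and at $(v_i,b_{-i})$. By the definition of $D$ and Lemma 3.1 applied at $b$,

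$$D_{j,l}(v_i,b_{-i})\le\Delta^i_{j,l}\le b_{k,j}-b_{k,l}\qquad\text{for all }l.$$

Thus $b_k$ is feasible in (2) at the profile $(v_i,b_{-i})$. Theorem 3.3 and (5) give

$$p_j(v_i,b_{-i})\le p^*_j(v_i,b_{-i})\le b_{k,j}\le v_{k,j}.$$

Let $j(i)$ be the slot of $i$ in a matching that attains $SW^{OPT}$. By (5) and the definition of envy,

$$\text{IC-Envy}_i(v_i,b_{-i})+u_i(b)\ \ge\ v_{i,j(i)}-v_{\pi(j(i)),j(i)}.$$

Sum over $i$ and use $\sum_iu_i(b)\le SW(b)$. This gives $E+SW(b)\ge SW^{OPT}-SW(b)$.

If $SW^{OPT}\ge r\,SW(b)$, then $SW(b)\le SWL(b)/(r-1)$. Hence $E\ge SWL(b)-SW(b)\ge\frac{r-2}{r-1}SWL(b)$. ∎

### B.2 Proof of Claim 5.2

*The coefficient of $SW$.* Take $m$ real slots, $m$ bidders and one dummy. Let $e^j$ equal $1$ on the first $j$ slots and $0$ elsewhere, with $e^0=0$. The curves are $e^j$ and $e^j+e^{j-1}$ for $1\le j\le m$.

At every profile and for every $j\le m$, the report $D_{j,n}e^j$ is feasible in (2). Indeed, $D_{j,l}\le0$ for $l\le j$ by Lemma 3.1, and $D_{j,l}\le D_{j,n}$ for all $l$. By Claim 4.1, both rules equal VCG on this domain. VCG is envy-free for unit-demand bidders [13], so $E=0$.

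Let bidder $j$ have valuation $e^j+e^{j-1}$ and report $e^j$. She receives slot $j$, pays zero, and has utility $1$.

If she alone reports truthfully, the optimal reported welfare is still $m$. This is because she gains the extra unit only by taking one of the first $j-1$ slots, which leaves one of the first $j-1$ bidders with reported value zero. The others obtain $m-1$ without her, so her truthful VCG utility is also $1$.

Thus (5) holds and $SW(b)=m$. Assigning each bidder $j\ge2$ to slot $j-1$ shows that $SW^{OPT}\ge2(m-1)$. Letting $m\to\infty$ gives $a\ge2$.

*The coefficient of $E$.* Take $m\ge2$ and one strict curve with $\alpha_1,\dots,\alpha_m\in[1-1/m,1]$, so that both rules are GSP. Break ties in favor of lower indices.

Bidders $1,\dots,m$ have value $1$. Bidder $m$ bids $1$, and bidders $1,\dots,m-1$ bid $0$. Another $m-1$ bidders have value $1/m$ and are truthful.

A bidder $i<m$ is not shown and has utility zero. By bidding truthfully she would receive slot 1 at price $\alpha_1$, again with utility zero. So (5) holds.

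Here $SW(b)\le2$ and $SW^{OPT}\ge m-1$. No bidder's envy exceeds her value, so $E\le m+1$. Letting $m\to\infty$ in $m-1\le2a+a'(m+1)$ gives $a'\ge1$. ∎
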